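# Matching hardness and approximation bounds for minimum-wirelength placement of bounded-degree trees

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how closely the minimum wirelength of a circuit can be approached in polynomial time. The cells are unit squares, the nets are unweighted and have two pins, and no cell is fixed. We prove that, unless P = NP, the density-constrained wirelength model has no polynomial-time approximation scheme, even for trees of maximum degree four. More precisely, for every fixed rational $u\in(0,1]$, if the cells occupy at most a fraction $u$ of a square die, then every ratio below $1+c_1u$ is NP-hard for these trees, while ratio $1+c_2u$ is attained in deterministic polynomial time. Here $c_1$ and $c_2$ are positive absolute constants. The algorithm extends to netlists whose $k$-cell subcircuits have bisections of size $O(k^\alpha)$ with $\alpha<1/2$. On the unbounded grid, bounded-degree trees admit an approximation scheme, but one cell of unbounded degree rules out such a scheme unless P = NP.

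**Keywords** VLSI placement · Density constraints · Two-dimensional arrangement · Hardness of approximation · Lossless expanders

## 1 Introduction

A placer for very large scale integrated (VLSI) circuits must keep connected cells close together without letting them overlap. Analytical placers express the second requirement through bin densities. Let the netlist be a graph $G=(V,E)$ with $n$ cells, and let $(x_v,y_v)$ be the center of cell $v$. Peng, Chen and Zhu [16] consider the model

$$
\begin{cases}\min\ \sum_{vv'\in E}\big(|x_v-x_{v'}|+|y_v-y_{v'}|\big)\\ \text{s.t. } D_b(x,y)=M_b\quad\text{for every bin } b,\end{cases}\tag{1.1}
$$

where $D_b$ is the cell area inside bin $b$. They study the convergence of a proximal alternating direction method of multipliers to Karush–Kuhn–Tucker points, and compare its wirelength with that of other placers. This leaves open how close any efficient method can come to the true minimum. That question, and its dependence on the amount of free space, has been examined experimentally by Cong et al. [6].

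We treat unit cells. A *site* is a point of $\mathbb Z^2$, and a *placement* is an injection $f:V\to\mathbb Z^2$. The placement problem on a die of side $m$ is

$$
\mathrm{OPT}_m(G)=\min\Big\{W(f)=\sum_{vv'\in E}\|f(v)-f(v')\|_1\ :\ f(V)\subseteq\{1,\dots,m\}^2\Big\}.\tag{1.2}
$$

The *utilization* is $n/m^2$. The minimum over all placements is denoted by $\mathrm{OPT}_\infty(G)$.

For $n=m^2$, problem (1.2) is the instance of (1.1) with bins of side $1/2$ and $M_b=1/4$. Indeed, take a feasible point of (1.1) and scan the unit squares of the die row by row from the lower left. Suppose that all earlier squares coincide with cells. A cell overlapping the lower left bin of the current square cannot protrude to the left or downward, so it covers the whole upper right bin. There is therefore only one such cell. It must fill the lower left bin alone, so it coincides with the square.

The goal of this paper is to determine the approximability of (1.2) on trees. We prove three results, in which $u\in(0,1]$ is a fixed rational number.

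1. For trees of maximum degree four and utilization at most $u$, every ratio below $1+c_1u$ is NP-hard. This holds even if the algorithm may enlarge the die by a small constant factor. For $u=1$ the instances have $n=m^2$, so (1.1) has no polynomial-time approximation scheme (PTAS) unless P = NP (Theorem 4.1).
2. On the unbounded grid, there is no PTAS for trees in which all cells but one have degree at most four, unless P = NP (Theorem 4.2).
3. At utilization at most $u$, ratio $1+c_2u$ is attainable for bounded-degree trees, and more generally for netlists with bisection exponent below $1/2$. These netlists have a PTAS on the unbounded grid (Theorem 5.1).

Thus, assuming P ≠ NP, the best ratio for trees of maximum degree four is $1+\Theta(u)$.

Problem (1.2) is known as two-dimensional arrangement. For general graphs, Hansen [12] and Even et al. [8] gave polylogarithmic approximations, and Rotter and Vygen [18] obtained $O(\log n)$. Below exponent $1/2$, a constant ratio follows from separator layouts in the style of Leiserson [15] and Valiant [21].

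On the negative side, Bhatt and Cosmadakis [2] proved that it is NP-complete to decide whether a tree has a placement with all edges of length one; see Binnendyk [3] for recent bounds on exact algorithms. This separates wirelength $n-1$ from $n$. Gupta and Sidiropoulos [10] obtained polynomial inapproximability by using fixed cells. For hardness of one-dimensional layout problems on general graphs, see Raghavendra et al. [17] and Bonnet [4]. Those results do not apply to trees, whose linear arrangement is solvable in polynomial time [20]. To our knowledge, neither a constant inapproximability factor for trees nor a ratio tending to one with the utilization was known for (1.2).

Our reduction encodes names by shapes, as is done for jigsaw and polyomino puzzles in [5, 7]. The main difficulty is that a tree, unlike a puzzle piece, can be broken anywhere at constant cost. A shape large enough to carry one of many names can thus be defeated at negligible relative cost. We instead spell each name with shapes of constant size, chosen so that mismatched names leave a constant fraction of the shapes unmatched, however the pieces are locally rearranged. The tools are the expanders of Guruswami, Umans and Vadhan [11] and an inequality from compressed sensing due to Berinde et al. [1]. The use of degree-four cells to make a tree rigid comes from [2].

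Section 2 describes the reduction, and Sect. 3 establishes the properties of its components. Section 4 proves the hardness theorems. Section 5 presents the approximation method, and Sect. 6 contains some closing remarks.

## 2 The proposed reduction

Let $\gamma=1/60$. The input is a 0–1 matrix $C$ with $N$ rows and no zero column, whose row $i$ has $k_i\in\{2,3\}$ ones. It is NP-hard to distinguish the following cases.

**(Y)** $Cx=\mathbf 1$ for some 0–1 vector $x$.

**(N)** $\|Cx-\mathbf 1\|_1\ge\gamma N$ for every 0–1 vector $x$.

Indeed, by Håstad [14] it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least a tenth of the clauses. We apply the standard translation to one-in-three constraints, cf. [19]. Take one variable for each literal and replace each clause $a\vee b\vee c$ by

$$
\bar a+p_1+p_2=b+p_2+p_3=\bar c+p_3+p_4=1,\qquad a+\bar a=b+\bar b=c+\bar c=1,
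$$

with new variables $p_1,\dots,p_4$. These six equations are solvable in the new variables exactly when the literal values are consistent and satisfy the clause.

Fix $u\in(0,1]$ and define the constants

$$
q_0=2^{28},\quad Q=q_0^{25},\quad \beta=\frac{\gamma}{500Q},\quad s=\Big\lceil\frac{2}{\beta u}\Big\rceil,\quad A=(4s+5)(8s+5).\tag{2.1}
$$

In particular, $s\ge1000Q$. By repeating rows we may assume that $N$ is sufficiently large. In Sects. 2–4, asymptotic notation refers to $N\to\infty$ with $u$ fixed. Distances are in the $\ell_1$ norm.

### 2.1 Locks and keys

A *bar* is a horizontal or vertical segment of at least three sites. A bar *stands on* a perpendicular bar if its line meets that bar at an interior site, at distance two from its own nearer end. The site in between is a *connector*.

The *frame* $F(g,h)$ has the following bars:

- a spine, $|x|\le g+1$, $y=0$;
- four outer ribs, $x=\pm g$, $2\le|y|\le h$;
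- two central ribs, $x=0$, $2\le |y|\le h-2$;
- two caps, $|x|\le g-4$, $y=\pm h$.

Join every bar site to its four neighboring sites. All ribs stand on the spine, the central ribs also stand on the caps, and all other pairs of bars are at distance at least three. Hence the resulting graph is a tree.

The *box* of the frame is $[-g,g]\times[-h,h]$, its *center* is the cell at the origin, and its *axis* consists of the bar sites and connectors. Two properties are immediate from the coordinates.

**A.** The axis is connected and contains the four corners and both midlines of the box. Every site of the axis belongs to a $2\times2$ square of sites occupied by the frame.

**B.** The frame occupies the whole boundary of its box, except for the four sites $(\pm(g-2),\pm h)$.

Let $a\in\{1,\dots,Q\}$. The *key of type $a$* is $F(s-5a-5,\,2s-3)$. The *lock of type $a$* is $F(2s,4s)$ with four additional ribs,

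$$x=\pm10a,\qquad 2\le|y|\le4s-3,$$

whose sites are also joined to their neighbors. We call both locks and keys frames. A lock box has more than $32s^2$ sites, and a key box has $(2s-10a-9)(4s-5)\ge7s^2$ sites.

Within its box, a lock occupies the lines $y=0$, $x=0$ and $x=\pm10a$ completely. They divide the interior into four narrow rectangles of width $10a$ and four *chambers*, each congruent to $(10a,2s)\times(0,4s)$.

### 2.2 Tiles

The *tile of type $a$* is the rectangle $|x|\le2s+2$, $|y|\le4s+2$, which has $A$ sites. It contains three disjoint trees.

The first is the lock of type $a$. The second consists of the following parts:

- the top row of the tile, as a path called a *rail*;
- two keys of type $a$, centered at $(\pm(s+5a),2s)$;
- two vertical paths from the rail down to $(\pm(2s-2),2s)$, each joined there to the key leaf at $(\pm(2s-3),2s)$.

The third tree is the mirror image of the second in the line $y=0$. The upper right key lies in $[10a+3,2s-3]\times[2,4s-2]$, and the vertical paths pass through the gaps in property B. So the three trees are indeed disjoint.

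Together they have at most $500s\le\lfloor uA\rfloor$ cells. Enlarge them to exactly $\lfloor uA\rfloor$ cells by repeatedly attaching a free site to an adjacent occupied site other than $(-2s-2,0)$. This is possible because the tile remains connected when that site is removed. We fix one such enlargement for each type.

### 2.3 Words and strands

Put $q_i=q_0^{2^i}$, and let $\Sigma_i$ be an alphabet of size $q_i^{25}$, with $\Sigma_0=\{1,\dots,Q\}$. Thus $|\Sigma_{i+1}|=q_i^{50}$. We use [11, Theorem 3.3], with the parameters $(n,m,h)$ of that theorem equal to $(50,24,\sqrt{q_i})$. It gives a 0–1 matrix $\Gamma_i$, computable in time polynomial in $q_i$, with the following property.

**C.** The rows of $\Gamma_i$ are indexed by $\Sigma_i$ and the columns by $\Sigma_{i+1}$. Each column has $q_i$ ones. Any $l\le q_i^{12}$ columns together have ones in at least $(1-\delta_i)q_il$ rows, where $\delta_i=1176/\sqrt{q_i}$.

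Expand a symbol of $\Sigma_{i+1}$ into the list of the $q_i$ rows in which its column has a one. By iteration, a symbol of $\Sigma_i$ becomes a word over $\Sigma_0$ of length

$$w_i=q_0q_1\cdots q_{i-1}=q_i/q_0.$$

Let $t$ be the least index with $q_t\ge N^2$, and write $q=q_t$ and $w=w_t$. Then $q\le N^4$.

Given $\sigma\in\Sigma_t$, put the $w$ tiles of its word side by side. Join consecutive upper rails, consecutive lower rails, and the facing spine leaves of consecutive locks, all by unit edges. The resulting *track* contains three trees with *label* $\sigma$: a *lock strand*, an *upper key strand* and a *lower key strand*.

The *head* of a key strand is the left end of its rail. The head of a lock strand is the left spine leaf of its first lock. A head has degree at most two in its strand.

### 2.4 The netlist

Set

$$
d=10\log_2q,\quad B=2dN,\quad Z_0=d\,2^{d-1}\sum_ik_i,\quad m=Z_0wA,\quad Z=mZ_0,\quad P=Zw.\tag{2.2}
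$$

Then $B=o(w)$ and $PA=m^2$.

Consider the triples $(e,i,\mu)$, where $e$ is an edge of the cube $\{0,1\}^d$, $i$ is a row of $C$, and $1\le\mu\le m$. There are at most $Z\le q^{20}B^2wA\le q^{25}$ of them, so we may regard them as distinct symbols of $\Sigma_t$. The *upper* endpoint of $e$ is the one with more ones. We form two kinds of *groups* of strands.

- For a cube vertex $z$, the group $\mathcal L(z,\mu)$ has lock strands labeled $(e,i,\mu)$ for all $e\ni z$ and all $i$. There is one such strand if $z$ is the upper endpoint of $e$, and there are $k_i-1$ otherwise.
- For a column $j$ of $C$, the group $\mathcal K(j,e,\mu)$ has one upper and one lower key strand labeled $(e,i,\mu)$ for every $i$ with $C_{ij}=1$.

A group has at most $B$ strands. Groups that differ only in $\mu$ form a *class*.

List the strands class by class, and within a class by increasing $\mu$. Join the heads of consecutive strands by edges called *links*. This defines a tree $T$ of maximum degree four, in polynomial time. Let $T^\circ$ be the forest obtained by deleting the links between different groups.

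The label $(e,i,\mu)$ is carried by exactly $k_i$ strands of each of the three kinds. Thus the strands are those of $Z$ tracks, containing $P$ locks and $4P$ keys. Keys and chambers have the same multiset of types, and there are at most $3Z_0$ classes. The number of cells is $n=\lfloor uA\rfloor P\le um^2$, and $n=m^2$ when $u=1$.

## 3 Preliminaries

We first describe frames that are placed without long edges.

**Lemma 3.1** *If all edges of a frame have length one in a placement, then the frame, its axis and its center occupy their original sets of sites, up to a common isometry of $\mathbb Z^2$.*

*Proof* A bar cell has degree four, so the four sites around it hold its four neighbors. Suppose three consecutive bar cells made a turn. The fourth corner of their unit square would hold a second common neighbor of the first and the third, which is impossible in a tree. Hence every bar is straight.

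Let one bar stand on another at the cell $v$. We may assume that $v$ is at $(0,0)$, its neighbors in the bar are at $(\pm1,0)$, and the connector is at $(0,1)$. The sites $(\pm1,1)$ hold neighbors of the cells at $(\pm1,0)$. The first cell of the standing bar is not such a neighbor, so it is at $(0,2)$. If the second cell were at $(\pm1,2)$, it would be joined to the cell at $(\pm1,1)$, closing a cycle. So it is at $(0,3)$, and the junction keeps its form.

The ribs stand on the spine in pairs of equal length, and the two ribs of a pair must leave in opposite directions. Each cap is attached at its midpoint. Therefore the reflections available at the junctions do not change the occupied sets. □

Such a placed frame has a well-defined box, and a lock has well-defined chambers.

**Lemma 3.2** *In any placement of $T^\circ$, consider the frames all of whose edges have length one. The lock boxes are pairwise disjoint, and so are the key boxes. If the box of a key of type $b$ meets the box of a lock of type $a$, then it lies in a chamber of that lock, and $b\ge a$. No chamber contains two key boxes.*

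*Proof* Take two such frames, with boxes $R$ and $R'$. A $2\times2$ square containing one of the gaps in property B also contains an occupied site next to that gap. By property A, the axis of either frame therefore avoids the boundary of the other box. Being connected, it lies in the interior of that box or entirely outside it. In the first case the boxes are strictly nested.

Suppose that both axes lie outside. Then neither box contains a corner of the other. If the boxes met, they would cross like a plus sign, and a midline of $R'$ would meet $R$. This contradicts property A. So the boxes are either disjoint or strictly nested.

The longer side is $8s$ for all locks and $4s-6$ for all keys. Hence the only possible nesting is that of a key in a lock. The axis of the key then lies in one of the eight open rectangles of the lock, and so does its box. The narrow rectangles are too small, so this is a chamber.

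Since $4s-6>2s$, the long sides of the key and the chamber are parallel. Comparing the short sides gives

$$2s-10b-10\le 2s-10a-2,$$

so $b\ge a$. Finally, a chamber has fewer than $8s^2$ sites, while two disjoint key boxes have at least $14s^2$. □

The next inequality is due to Berinde et al. [1]. We include its short proof.

**Lemma 3.3** *If $\zeta\in\mathbb R^{\Sigma_{i+1}}$ has at most $q_i^{12}$ nonzero entries, then $\|\Gamma_i\zeta\|_1\ge(1-2\delta_i)q_i\|\zeta\|_1$.*

*Proof* Order the columns in the support by decreasing $|\zeta_\sigma|$, and give each one in column $\sigma$ the weight $|\zeta_\sigma|$. Call a one *repeated* if an earlier column has a one in the same row. By property C, the first $l$ columns contain at most $\delta_iq_il$ repeated ones. Summation by parts bounds the total repeated weight by $\delta_iq_i\|\zeta\|_1$. Each entry of $\Gamma_i\zeta$ is, in absolute value, at least the weight of the first one in its row minus the repeated weight in that row. Summing over the rows gives the claim. □

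We also use the edge-isoperimetric inequality of the cube [13]: every nonempty $X\subseteq\{0,1\}^d$ satisfies

$$
\#\{e:\ |e\cap X|=1\}\ \ge\ |X|\,(d-\log_2|X|).\tag{3.1}
$$

## 4 Gap analysis

The *excess* of a placement is its wirelength minus the number of edges. Every edge contributes a nonnegative amount to it. We begin with case (Y).

**Lemma 4.1** *Suppose (Y) holds. Take $Z$ disjoint track-sized rectangles that form $O(m/w)$ vertical stacks in a region of diameter $O(m)$. Then $T$ can be placed in them so that the links have total length $o(m^2)$ and all other edges have length one.*

*Proof* Let $Cx=\mathbf 1$. Send $\mathcal K(j,e,\mu)$ to $\mathcal L(z,\mu)$, where $z$ is the upper endpoint of $e$ if $x_j=1$ and the lower endpoint otherwise. Each row has exactly one variable equal to one. So every lock group receives exactly the key strands needed to complete its lock strands to tracks.

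Order the tracks first by $z$ and then by $\mu$. Fill the stacks in this order, each from bottom to top. A link inside a class joins tracks at most $2B$ apart in the order. Such links within a stack have total length $O(ZB)$. At most $12B$ of them go from a given stack to later stacks, so those between stacks have total length $O(Bm^2/w)$. The links between classes have total length $O(Z_0m)$. Since $Z=Z_0m=O(m^2/w)$ and $B=o(w)$, all three contributions are $o(m^2)$. □

For case (N), call a placement of $T^\circ$ *tight* if its excess is at most $\beta P$ and all but at most $\beta P$ cells lie in some set $\Omega$. Here $\Omega$ is a square or an $\ell_1$ ball with at most $(1+\beta)m^2$ sites.

Each key carries one *token* of sign $+1$. Each lock carries four tokens of sign $-1$, one for each chamber. A token has the type of its frame and is located at the center of that frame.

**Lemma 4.2** *In a tight placement, all but at most $\gamma P/8$ tokens can be arranged in pairs of equal type and opposite sign, at distance at most $6s$. Moreover, a square of side $rs$ with $r\ge9$ contains at most $r^2$ paired tokens.*

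*Proof* Call a frame *intact* if its edges have length one and its center is in $\Omega$. At most $2\beta P$ frames are not intact. The boxes of intact frames lie within distance $6s$ of $\Omega$. Since $A\le32s^2(1+\beta)$, the number of sites in this region is at most

$$(1+2\beta)m^2\le(1+4\beta)\,32s^2P.$$

By Lemma 3.2, the intact lock boxes cover at least $(1-2\beta)32s^2P$ sites. Thus at most $192\beta P/7\le28\beta P$ intact keys have boxes disjoint from them. It follows that all but at most $30\beta P$ keys are intact and housed in distinct chambers of intact locks. Equally many chambers remain unused, counting those of the other locks.

For a housed key, let $b$ be its type and $a$ the type of its chamber. Keys and chambers have the same total type, so

$$\sum_{\text{housed keys}}(b-a)\le(Q-1)\,30\beta P.$$

Every term is a nonnegative integer. Pair each key for which $b=a$ with its chamber. This leaves at most $60\beta QP\le\gamma P/8$ tokens unpaired.

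The boxes of intact frames centered in a square of side $rs$ lie in a square of side $(r+8)s$. By disjointness, these frames carry at most $(r+8)^2(1/7+4/32)\le r^2$ tokens. □

We now pass from single types to whole labels. Divide the tokens of each strand into *threads* having one token per tile. A lock strand has four threads. A key strand has two, formed by its left keys and its right keys. Every thread has a sign and spells the word of its label.

A group is *assigned* to a square $S$ if its first head lies in $S$. Let $y(S)\in\mathbb Z^{\Sigma_t}$ count, with signs, the labels of the threads in the groups assigned to $S$.

**Lemma 4.3** *For a tight placement, there is a partition of $\mathbb Z^2$ into squares $S$ of side $q^2s$ such that*

$$w\sum_S\|y(S)\|_1<\gamma P.\tag{4.1}$$

*Proof* The length of a thread, or of part of one, is the sum of the distances between its consecutive tokens. Consecutive tokens are joined in $T^\circ$ by a path of at most $11s$ edges, and each edge is on at most four such paths. Hence the total length of the threads satisfies

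$$\Lambda\le 8P\cdot11s+4\beta P\le90sP.\tag{4.2}$$

The successive expansions of a label divide a thread into *segments* of levels $0,\dots,t$. A segment of level $i$ has $w_i$ tokens and a symbol in $\Sigma_i$. A segment of level $i+1$ is the parent of $q_i$ segments of level $i$.

Call a segment *live* if it contains a paired token, and *dead* otherwise. The *anchor* of a live segment is the location of its first paired token. Let $U_i$ be the number of tokens whose largest dead segment has level $i$. Each such token is unpaired and is counted once, so

$$\sum_{i=0}^tU_i\le\gamma P/8.\tag{4.3}$$

Take nested grids $\mathcal G_0,\dots,\mathcal G_t$, where $\mathcal G_i$ has squares of side $q_i^2s$, and give them a common uniformly random shift. Two sites at distance $\ell$ are separated by $\mathcal G_i$ with probability at most $\ell/(q_i^2s)$. Let $\zeta_i(S)$ count, with signs, the symbols of the live level-$i$ segments anchored in $S$, and put

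$$\Delta_i=w_i\sum_{S\in\mathcal G_i}\|\zeta_i(S)\|_1.$$

There are at most $4P$ pairs of tokens, and a pair cancels unless it is separated. Therefore

$$\mathbb E\Delta_0\le48P/q_0^2.\tag{4.4}$$

Let $S\in\mathcal G_{i+1}$. By Lemma 4.2, the vector $\zeta_{i+1}(S)$ has at most $q_{i+1}^4=q_i^8$ nonzero entries, so Lemma 3.3 applies to it. The vector $\Gamma_i\zeta_{i+1}(S)$ counts the children of the segments anchored in $S$. It differs from $\zeta_i(S)$ only through dead children, and through live children whose anchors are separated by $\mathcal G_{i+1}$ from those of their parents. Let $Y_i$ be the total number of children of the latter kind. Summing over $S$, and using that $\mathcal G_i$ refines $\mathcal G_{i+1}$, we get

$$
(1-2\delta_i)\Delta_{i+1}\le w_i\sum_{S\in\mathcal G_{i+1}}\|\Gamma_i\zeta_{i+1}(S)\|_1\le\Delta_i+U_i+2w_iY_i.\tag{4.5}
$$

The distance between the anchors of a child and its parent is at most the length of the parent. By (4.2),

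$$\mathbb E[w_iY_i]\le\frac{w_iq_i\Lambda}{q_{i+1}^2s}\le\frac{90P}{q_{i+1}}.$$

We have $\prod_i(1-2\delta_i)\ge1/2$ and $\sum_i1/q_{i+1}\le2/q_0^2$. Iterating (4.5) from (4.4) thus gives

$$\mathbb E\Delta_t\le2\sum_{i<t}U_i+816P/q_0^2.\tag{4.6}$$

It remains to compare $y(S)$ with $\zeta_t(S)$ for $S\in\mathcal G_t$. They differ only through dead threads, and through threads of groups that meet more than one square. Each group is connected and has at most $4B$ threads, and the wirelength of $T^\circ$ is at most $2m^2$. The expected number of threads in split groups is therefore at most $8Bm^2/(q^2s)$. By (4.3) and (4.6),

$$
\mathbb E\Big[w\sum_S\|y(S)\|_1\Big]\le\mathbb E\Delta_t+U_t+\frac{16wBm^2}{q^2s}\le\frac{\gamma P}{4}+\frac{816P}{q_0^2}+o(P)<\gamma P.
$$

Some shift satisfies (4.1). □

**Lemma 4.4** *If (N) holds, then $T^\circ$ has no tight placement.*

*Proof* Suppose there is one, and take the partition from Lemma 4.3. For a square $S$ and an index $\mu$, let $X$ be the set of vertices $z$ for which $\mathcal L(z,\mu)$ is assigned to $S$. Distinct heads occupy distinct sites, so $|X|\le q^4s^2\le2^{d/2}$. By (3.1), at least $|X|d/2$ cube edges have exactly one endpoint in $X$.

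Fix such an edge $e$. Put $x_j=1$ if $\mathcal K(j,e,\mu)$ is assigned to $S$, and $x_j=0$ otherwise. The coordinates $(e,i,\mu)$ of $y(S)$, for $1\le i\le N$, form the vector

$$
\begin{cases}4(Cx-\mathbf 1)&\text{if the upper endpoint of } e \text{ is in } X,\\ -4\big(C(\mathbf 1-x)-\mathbf 1\big)&\text{if the lower endpoint of } e\text{ is in } X.\end{cases}
$$

By (N), its norm is at least $4\gamma N$. Different pairs $(e,\mu)$ involve different coordinates, and each of the $m2^d$ lock groups is assigned to one square. Hence

$$w\sum_S\|y(S)\|_1\ge w\cdot m2^d\cdot\frac d2\cdot4\gamma N\ge\frac43\gamma P,$$

where we used $\sum_ik_i\le3N$. This contradicts (4.1). □

**Theorem 4.1** *There is an absolute constant $c_1>0$ with the following property. Fix $u\in(0,1]$ and $0<\eta<c_1u$. Given $m$ and a tree $T$ of maximum degree four with $n\le um^2$ cells, it is NP-hard to distinguish between*

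$$\mathrm{OPT}_m(T)\le(1+\eta)n\qquad\text{and}\qquad \mathrm{OPT}_{\lfloor(1+c_1)m\rfloor}(T)>(1+c_1u)n.$$

*For $u=1$, this holds with $n=m^2$. In particular, neither (1.1) nor (1.2) has a PTAS on these trees unless P = NP.*

*Proof* By (2.2), $m$ is divisible by both the width and the height of a track, and the die splits into exactly $Z$ track-sized rectangles. In case (Y), Lemma 4.1 gives wirelength $(1+o(1))n$.

Let $c_1=\beta^3/600$. In case (N), Lemma 4.4 shows that every placement on the enlarged die has excess greater than $\beta P$. Since $A\le33s^2$ and $s\le4/(\beta u)$, we have

$$n\le uAP\le\frac{528P}{\beta^2u}.$$

The wirelength therefore exceeds $n-1+\beta^3un/528$, which is greater than $(1+c_1u)n$ for large $n$. □

The die serves only to confine the cells. A single cell of high degree can do the same.

**Theorem 4.2** *For some absolute constant $\varepsilon_0>0$, it is NP-hard to approximate $\mathrm{OPT}_\infty$ within $1+\varepsilon_0$ on unweighted trees in which all cells but one have degree at most four.*

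*Proof* Take $u=1$ and $\varepsilon=\beta/A$, so that $\beta P=\varepsilon m^2$. Each group has at most $BwA=o(m)$ cells. Cut the list of groups greedily into *blocks* of at most $m/\varepsilon$ cells. There are $O(m)$ blocks, and all but the last have $(1-o(1))m/\varepsilon$ cells.

Delete the links between blocks, and join a new cell, the *hub*, to the first head of every block. The resulting tree $T'$ contains $T^\circ$ and has $m^2$ edges. A block has $O(m/w)$ strands of $O(w)$ cells each, so every cell is $o(m)$ edges away from the hub.

We always put the hub at the origin. Let $\rho=m/\sqrt2$ and $\kappa=\sqrt2/3$. There are $4j$ sites of norm $j\ge1$. Hence the norms of the sites in a ball of radius $\rho+o(m)$ sum to $(\kappa+o(1))m^3$, and

$$\sum_{p\in\mathbb Z^2}(\rho-\|p\|_1)_+=m^2\rho-(\kappa+o(1))m^3.\tag{4.7}$$

Suppose (Y) holds. Tile the half-planes $x\ge1$ and $x\le-1$ with stacks of track-sized rectangles. A ball of radius $\rho+O(w)$ contains $Z$ rectangles to which Lemma 4.1 applies. In the resulting placement, the edge from the hub to a block is no longer than the average norm in that block plus its diameter. The diameters sum to at most the total link length plus $O(mw)$, which is $o(m^2)$. So the excess of $T'$ is at most $(\kappa+o(1))\varepsilon m^2$.

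Suppose (N) holds. Put $\theta=\varepsilon\beta/5$, and assume that a placement $f$ has excess at most $(\kappa+\theta)\varepsilon m^2$. This is less than $\beta P$. Consider the path from the hub to the farthest cell of each block. These paths are edge-disjoint and have $o(m)$ edges each. Thus the excess is at least

$$\frac{\varepsilon}{m}\sum_v\|f(v)\|_1-o(m^2),$$

where the sum is over the $m^2$ cells of $T^\circ$. It follows that $\sum_v\|f(v)\|_1\le(\kappa+\theta+o(1))m^3$. By injectivity and (4.7),

$$
\sum_v(\|f(v)\|_1-\rho)_+\le\sum_v\|f(v)\|_1-m^2\rho+\sum_{p\in\mathbb Z^2}(\rho-\|p\|_1)_+\le(\theta+o(1))m^3.
$$

Consequently, at most $(3\sqrt2\,\theta/\beta+o(1))m^2\le\beta P$ cells lie outside the ball of radius $(1+\beta/3)\rho$. This ball has at most $(1+\beta)m^2$ sites. So the placement of $T^\circ$ is tight, contrary to Lemma 4.4.

The optimum is thus at most $(1+\kappa\varepsilon+o(1))m^2$ in case (Y), and greater than $(1+\kappa\varepsilon+\theta\varepsilon)m^2$ in case (N). □

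## 5 A matching approximation method

We now show that the linear dependence on $u$ in Theorem 4.1 is optimal. Fix $K>0$ and $0<\alpha<1/2$, and make the following assumption on the netlist.

**D.** Every induced subgraph of $G$ with $k$ cells can be divided into parts of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ by deleting at most $Kk^\alpha$ edges.

Bounded-degree trees satisfy D, since their subgraphs have bisections of size $O(\log k)$. Minimum bisection has a polynomial-time $O(\log^2k)$-approximation [9]. After increasing $K$ and $\alpha$, we may therefore assume that the bisections in D can be found in polynomial time.

In this section $H$ is an induced subgraph with $k$ cells, and implied constants depend only on $K$ and $\alpha$.

### 5.1 The cost of confinement

The first lemma uses the cyclic shift argument of Gupta and Sidiropoulos [10, Sect. 3].

**Lemma 5.1** *Let $S$ be a square whose side $r$ is a power of two, and let $Y\subseteq S$ have at least $\max\{k,r^2/4\}$ sites. A placement of $H$ in $Y$ with wirelength $O(k)$ can be found in time polynomial in $r$. In particular, $\mathrm{OPT}_\infty(H)=O(k)$.*

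*Proof* Order the cells by recursive bisection, and let $g_e$ be the difference between the ranks of the ends of an edge $e$. Since $\alpha<1/2$,

$$\sum_e\sqrt{g_e}=O\Big(\sum_{2^j\le k}2^j(k/2^j)^{\alpha+1/2}\Big)=O(k).$$

Order $Y$ so that every dyadic subsquare of $S$ is an interval. Map the cells to consecutive sites, with a uniformly random cyclic shift. For each dyadic side $\lambda$, at most $g_e(r/\lambda)^2$ shifts put the ends of $e$ in different subsquares of side $\lambda$. The expected length of $e$ is therefore at most

$$\sum_\lambda4\lambda\min\{1,4g_e/\lambda^2\}=O(\sqrt{g_e}).$$

Take the best shift. □

The next lemma superimposes several placements and removes their overlaps. It selects squares by a Calderón–Zygmund stopping rule.

**Lemma 5.2** *Partition the cells of $H$ into sets $V_j$. Let $f_j$ be a placement of $H[V_j]$, let $W=\sum_jW(f_j)$, and let $\rho\ge1$ be an integer. There is a placement $f$ of $H$ such that $\|f(v)-f_j(v)\|_\infty\le\rho+4\sqrt k$ for $v\in V_j$, and the edges inside the parts have total length at most*

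$$W+O(k/\rho^2)\,(W+k).\tag{5.1}$$

*Proof* Translate the placements by independent uniform vectors in $\{0,\dots,\rho-1\}^2$, and let $\varphi(v)$ be the resulting position of $v$. For a set $X$ of cells, call a dyadic square $S$ *$X$-dense* if $\varphi(v)\in S$ for more than $|S|/16$ cells $v\in X$.

Let $\mathcal F_j$ be the family of maximal dyadic squares that are dense for the complement of $V_j$. These squares are disjoint and have total area at most $16k$. The family is independent of the translation of $V_j$.

Call $(j,S)$ *active* if $S\in\mathcal F_j$ and no dyadic square properly containing $S$ is $V_j$-dense. Its *batch* consists of the cells $v\in V_j$ with $\varphi(v)\in S$. Lift all batches from the plane.

The remaining cells occupy distinct sites. Indeed, a site shared by cells of $V_i$ and $V_j$, with $i\ne j$, lies in some $S\in\mathcal F_i$ and some $S'\in\mathcal F_j$. Say $S\subseteq S'$. A $V_j$-dense square properly containing $S'$ would contradict the maximality of $S$. So $(j,S')$ is active, and one of the two cells has been lifted.

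If $(j,S)$ is active, the parent of $S$ is dense neither for $V_j$ nor for its complement. Thus at most $|S|/2$ cells have $\varphi(v)\in S$. Put the batches back in order of increasing square size, each into its own square. When $(j,S)$ is processed, every cell currently in $S$ has $\varphi(v)\in S$. So at least half of $S$ is free, and Lemma 5.1 places the batch there at a cost proportional to its size. No coordinate changes by more than $4\sqrt k$ in this step.

Each cell is lifted with probability at most $16k/\rho^2$. The edges inside batches therefore have expected total length $O(k^2/\rho^2)$.

Consider any other edge inside $V_j$, of original length $\ell$. Its length increases by at most $2r$ for each square of $\mathcal F_j$, of side $r$, that contains exactly one of its ends. For a fixed square, at most $2r\ell$ translations have this property. Conditioning on $\mathcal F_j$, the expected increase is at most

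$$\sum_{S\in\mathcal F_j}\frac{4\ell|S|}{\rho^2}\le\frac{64k\ell}{\rho^2}.$$

Hence (5.1) holds in expectation, and so for some choice of translations. □

**Lemma 5.3** *There is a constant $c_3$ such that, for every integer $L\ge c_3\sqrt k$,*

$$\mathrm{OPT}_L(H)\le\mathrm{OPT}_\infty(H)+O\big((k/L^2)^{1/3}\big)\,k.$$

*Proof* Suppose a placement of wirelength $W$ lies in a square of side $\lambda>L$. By averaging, there are half-integers $x_0$ and $y_0$ in the middle thirds of its coordinate ranges such that $O(W/\lambda)$ edges cross the lines $x=x_0$ and $y=y_0$. The fold

$$(x,y)\mapsto\big(|x-x_0|+\tfrac12,\ |y-y_0|+\tfrac12\big)$$

lengthens no edge and is injective on each quadrant. Apply Lemma 5.2 to the four folded quadrants, with $\rho=\lceil(k\lambda)^{1/3}\rceil\ge\sqrt k$. If $c_3$ is large, the new placement lies in a square of side

$$2\lambda/3+1+2\rho+8\sqrt k\le\lfloor3\lambda/4\rfloor.$$

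Each edge between quadrants grows by $O(\rho)$. So $W+k$ is multiplied by at most

$$1+O(\rho/\lambda+k/\rho^2)=1+O\big((k/\lambda^2)^{1/3}\big).$$

Start with an optimal placement in $\mathbb Z^2$, and repeat until the side is at most $L$. The error terms are dominated by a geometric series, and initially $W+k=O(k)$. □

Combining the last two lemmas improves the exponent from $1/3$ to $1$.

**Lemma 5.4** *There is $u_0>0$ such that, for each $u\in(0,u_0]$, there is $k_0(u)$ with the following property. If $k_0(u)\le k\le uL^2$, then*

$$\mathrm{OPT}_L(H)\le\mathrm{OPT}_\infty(H)+O(uk).$$

*Proof* We may assume that $L=\lceil\sqrt{k/u}\rceil$. Perform $\lceil2\log_2(1/u)\rceil$ rounds of bisection. This deletes $O(u^{-2}k^\alpha)$ edges and leaves parts of at most $2u^2k$ cells.

Each part has utilization $O(u^3)$ in a square of side $\lfloor L/2\rfloor$. By Lemma 5.3, the parts can be placed separately in this same square, with total wirelength at most $\mathrm{OPT}_\infty(H)+O(uk)$.

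Apply Lemma 5.2 with $\rho=\lfloor L/8\rfloor$. This adds $O(uk)$ to the wirelength. If $u_0$ is small, the result fits in a square of side $3L/4+8\sqrt k\le L$. The deleted edges have total length $O(u^{-5/2}k^{\alpha+1/2})$, which is at most $uk$ for large $k$. □

### 5.2 The method and its ratio

Lemma 5.4 is needed only as an existence statement, so the method itself is deterministic. Isolated cells are set aside and put on free sites at the end. We may thus assume that $\mathrm{OPT}_\infty(G)\ge n/2$. Deleting empty rows and columns shows that a die of side $\min\{m,n\}$ has the same optimum as a die of side $m$.

Let $k_1$ be a sufficiently large integer depending on $u$, $K$ and $\alpha$.

**s1.** If $u>u_0/2$, apply Lemma 5.1 with $Y$ a die of side $\min\{m,n\}$, and stop. Otherwise, if $n<k_1$, solve the problem by enumeration and stop.

**s2.** Choose $j$ with $k_1\le n/4^j<4k_1$, and put $L=\lfloor2^{-j}\lceil\sqrt{n/u}\rceil\rfloor$. Bisect $G$ for $2j$ rounds. At the same time, halve a square of side $2^jL\le m$ alternately in the $x$ and $y$ directions.

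**s3.** Place each of the $4^j$ parts optimally in its $L\times L$ square, by enumeration.

**Theorem 5.1** *There is $c_2=c_2(K,\alpha)$ such that, for every fixed rational $u\in(0,1]$, this method is a deterministic polynomial-time $(1+c_2u)$-approximation for (1.2) on netlists satisfying D with $n\le um^2$. On the same netlists, $\mathrm{OPT}_\infty$ has a PTAS.*

*Proof* The first case of s1 gives wirelength $O(n)=O(un)$, and the second gives an optimal placement. In s3, both $L$ and the part sizes are bounded in terms of $u$, $K$ and $\alpha$. So the running time is polynomial.

If $k_1$ is large, every part has between $k_0(2u)$ and $2uL^2$ cells. The values of $\mathrm{OPT}_\infty$ on the parts sum to at most $\mathrm{OPT}_\infty(G)$. By Lemma 5.4, the edges inside the parts therefore have total length at most $\mathrm{OPT}_\infty(G)+O(un)$.

Round $i$ of s2 cuts $O(2^i(n/2^i)^\alpha)$ edges, each of length $O(\sqrt{n/(2^iu)})$. Their total length over all rounds is $O(u^{-1/2}k_1^{\alpha-1/2}n)$, which is at most $un$ for large $k_1$. The output thus satisfies

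$$W(f)\le\mathrm{OPT}_\infty(G)+O(un)\le(1+c_2u)\,\mathrm{OPT}_\infty(G).$$

Since $\mathrm{OPT}_\infty\le\mathrm{OPT}_m$, the first assertion follows. For the second, take $u$ small and $m=\lceil n/u\rceil$. □

## 6 Concluding remarks

Unless P = NP, no polynomial-time method for the density-constrained model (1.1) can guarantee wirelength arbitrarily close to the optimum. This is so for trees of maximum degree four with identical cells and no pads. For these trees, the unavoidable relative error in (1.2) is proportional to the utilization, so free space reduces it but no fixed amount of free space removes it.

These are worst-case statements. The constant $c_1$ given by the proof is extremely small, and the enumeration in s3 is not practical. Neither theorem predicts the performance of a particular placer on benchmark circuits. We have not determined the best constants, nor the approximation threshold for planar netlists, whose bisection exponent $1/2$ lies just outside assumption D.
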